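\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\Gamma^{\mathrm{match}}}

\begin{document}
\begin{center}
{\LARGE\bfseries A Counting Proof of the Exact Locality Gaps\\[4pt]
for Matchable Semi-Matchings}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Local search may leave tasks queueing although every task could have a
server of its own. For unit-time tasks in this situation, Gałązka and
Wdowicka determined the worst ratio of total completion time to the
optimum, given that no move of at most $r$ tasks helps and no server
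holds more than $K$ tasks. Their proof builds a potential on the states
of a comparison graph and verifies it on every transition. We give a
short counting proof of their whole theorem, including attainment on
trees and the supremum without a load cap. The quantity we count is the
number of tasks that are not first in their queue. One application of
Hall's condition shows that the share of these tasks on servers of load
above $k$ is at most $(k!)^{-r}$. The numerator and the denominator of
the formula then follow separately. On the extremal trees every step is
an equality, so the lower bound needs no further calculation.
\end{abstract}

\section{Introduction}

Consider tasks that each need one unit of time on one of their eligible
servers. A server works through its queue in order, so its tasks finish
at times one, two, and so on, and we want the sum of all finishing times
to be small. If the tasks can be placed on distinct servers, nobody has
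to wait. A search that moves only a few tasks at once may nevertheless
stop before the queues are gone.

For example, take eleven tasks and four groups of servers: one server
with three tasks, two servers with two tasks each, four with one task
each, and four idle servers. One task on the busiest server cannot move.
Every other task has a single alternative, located in the next group,
and no two tasks share an alternative. The total completion time is
sixteen, and no single move lowers it. Moving all ten movable tasks
lowers it to eleven.

In graph terms, the tasks are \emph{clients} on one side of a bipartite
graph, the servers are on the other, and an assignment is a
\emph{semi-matching}~\cite{harvey}. The instance is \emph{matchable} if
the clients can be given distinct servers. The largest possible ratio
between the costs of a local and a global optimum is the \emph{locality
gap}. Gałązka and Wdowicka~\cite{gw} computed this gap on matchable
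instances for every move size $r$ and load cap $K$. The ratio $16/11$
above is their value for $r=1$ and $K=3$.

\subsection{Results and proof method}

We reprove the main theorem of~\cite{gw} in full: the formula for all
$r$ and $K$ on matchable instances, its attainment on trees of bounded
degree, and the unattained supremum when loads are unrestricted. The
theorem and the trees are due to Gałązka and Wdowicka. The contribution
here is the proof.

The \emph{surplus} of a set of busy servers is its number of clients
minus its number of servers. By matchability, those clients can reach at
least that many servers outside the set. Start with the servers of load
above $k$ and enlarge the set in this way $r$ times. Local optimality
forces each new server to have load exactly $k$, so each step multiplies
the surplus by at least $k$. Both the cost and the number of clients are
linear in the surpluses of the starting sets and the number of load-one
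servers, and the formula follows by substitution. As a by-product, the
same trees are extremal, within the same class of assignments, for every
convex server cost $f$ with $f(0)=0$ and $f(1)=1$.

\subsection{Related work}

The proof in~\cite{gw} is the only earlier one that we know. It selects a
matching covering all busy servers, forms a comparison graph, labels the
servers by ancestor states, classifies the transitions between states,
and checks an explicit potential on each type of transition, with a
separate argument for $r=1$. The ratio of the trees is then computed
from their layer sizes. Here Lemma~\ref{lem:growth} and two elementary
identities replace all of these steps.

Harvey et al.~\cite{harvey} characterize optimal semi-matchings by the
absence of cost-reducing paths. Czygrinow et al.~\cite{czygrinow} study
assignments with no short such path; as noted in~\cite{gw}, their bound
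becomes $1+1/r$ on matchable instances.

Growing a set along alternating paths is an old idea. For $k=1$, our
lemma parallels the fact, used by Hopcroft and Karp~\cite{hk}, that a
matching without short augmenting paths is nearly maximum. Assadi,
Bernstein and Langley~\cite[Lemma~3.1]{abl} use the geometric growth of
reachable server sets to find short augmenting paths in load balancing.
Factorial decay across load thresholds is a standard tool for bounding
the makespan of equilibria; see Czumaj and V\"ocking~\cite{cv} and, for
restricted assignments, Gairing et al.~\cite{gairing}. What we add is
the choice of the surplus as the growing quantity, which makes this kind
of argument exact. No result from these papers is needed below.

\section{Model and exact statement}

We use the notation of~\cite{gw}. An instance is a finite bipartite graph
with $n\geq1$ clients on one side and servers on the other. An assignment
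$M$ sends each client to an adjacent server. The \emph{load} $a_v$ counts
the clients sent to $v$, and the cost is
\[
 C(M)=\sum_v c_{a_v},\qquad c_a=1+2+\dots+a=a+\frac{a(a-1)}2.
\]
All instances are assumed matchable, that is, some matching covers every
client. Since $c_a\geq a$, with equality for $a\leq1$, the optimal cost
is $n$.

An \emph{alternating path moving $t$ clients} is a path
$v_0u_1v_1\dots u_tv_t$ in which client $u_i$ is assigned to $v_{i-1}$.
Shifting each $u_i$ to $v_i$ saves $a_{v_0}-a_{v_t}-1$. The assignment is
\emph{$r$-non-swappable} if this saving is never positive for $t\leq r$.

The \emph{move graph} of $M$ has an arc $v\to w$ whenever a client
assigned to $v$ is adjacent to a server $w\neq v$. A directed path in it
visits distinct servers and therefore uses distinct clients. Thus the
directed paths are exactly the server sequences of alternating paths.
Writing $\dist$ for directed distance, $M$ is $r$-non-swappable if and
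only if
\begin{equation}\label{eq:stable}
 a_w\geq a_v-1\qquad\text{whenever }\dist(v,w)\leq r.
\end{equation}

Let $\gap_{r,K}$ be the supremum of $C(M)/n$ over all $r$-non-swappable
assignments of matchable instances with every load at most $K$. Let
$\gap_r$ be the supremum with no bound on the loads.

The next lemma, which is Lemma~1 of~\cite{gw}, explains why these numbers
are locality gaps for arbitrary moves of size $r$. The proof of the
theorem does not use it. For completeness we derive it by the usual
node-price argument from minimum-cost flows.

\begin{lemma}[Paths and general moves]\label{lem:moves}
$M$ is $r$-non-swappable exactly when $C(M')\geq C(M)$ for every
assignment $M'$ that differs from $M$ on at most $r$ clients.
\end{lemma}
\begin{proof}
Shifting along a path is one such change, which gives one direction. For
the other, assume~\eqref{eq:stable} and let $M'$ have loads $b_v$. Take
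one arc for each changed client, from its old server to its new one. Let
$p_v$ be the largest $M$-load of a server that reaches $v$ along these
arcs, counting $v$ itself. There are at most $r$ arcs, so
$a_v\leq p_v\leq a_v+1$. Each unit of load above $a_v$ costs at least
$a_v+1$, and each unit below it saves at most $a_v$. Hence
\[
 C(M')-C(M)\geq\sum_v p_v(b_v-a_v)
 =\sum_{\text{arcs }v\to w}(p_w-p_v)\geq0,
\]
because $p$ does not decrease along these arcs.
\end{proof}

\begin{theorem}[Exact locality gaps; {\cite[Theorem~2]{gw}}]\label{thm:main}
Let $r\geq1$ be an integer. Then $\gap_{r,1}=1$. For an integer $K\geq2$,
put
\[
 E_{r,K}=\sum_{k=2}^{K-1}\frac1{(k!)^r},\qquad
 T_{r,K}=\sum_{k=2}^{K-1}\frac1{k(k-1)(k!)^r},\qquad
 Z_{r,K}=r+2-T_{r,K},
\]
so that $E_{r,2}=T_{r,2}=0$. Then
\begin{equation}\label{eq:finite}
 \boxed{\gap_{r,K}=1+\frac{2+E_{r,K}}{2Z_{r,K}},}
\end{equation}
and this ratio occurs on a finite tree whose clients have degree at most
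two and whose servers have degree at most $K$.

If $E_r$ and $T_r$ denote the corresponding sums over all $k\geq2$, then
\begin{equation}\label{eq:infinite}
 \boxed{\gap_r=\beta_r:=1+\frac{2+E_r}{2(r+2-T_r)}.}
\end{equation}
The ratios of the trees tend to $\beta_r$ as $K\to\infty$, but no finite
instance attains $\beta_r$. In particular, all these suprema keep their
values when only matchable trees are allowed.
\end{theorem}

The denominators are positive because
$T_{r,K}\leq T_r\leq\sum_{k\geq2}1/[k(k-1)]=1$. If all loads are at most
one, then $C(M)=n$, which settles $K=1$. The next three sections give the
upper bound for $K\geq2$, the trees, and the limit.

\section{Surplus growth and the upper bound}

Fix an $r$-non-swappable assignment $M$ of a matchable instance. For a
set $X$ of servers and an integer $k\geq1$, put
\[
 s(X)=\sum_{v\in X}(a_v-1),\qquad d_k=s(\{v:a_v>k\}).
\]
We call $s(X)$ the surplus of $X$. Thus $d_k$ counts the clients that
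have to wait at servers of load above $k$, and $d_1$ counts all waiting
clients. Let $m$ be the number of servers of load one.

\begin{lemma}[Surplus growth]\label{lem:growth}
We have $m\geq rd_1$, and $d_{k-1}\geq k^rd_k$ for every $k\geq2$.
Consequently $d_k\leq d_1/(k!)^r$ for every $k\geq1$.
\end{lemma}
\begin{proof}
Fix $k\geq1$. Let $X_0$ be the set of servers of load above $k$, and let
$X_t$ be the set of servers reachable from $X_0$ in at most $t$ steps of
the move graph. By~\eqref{eq:stable}, every server in $X_r\setminus X_0$
has load exactly $k$.

Let $0\leq t<r$. There are $|X_t|+s(X_t)$ clients assigned to $X_t$. All
their neighbors lie in $X_{t+1}$, and a matching gives them distinct
servers. Therefore
\begin{equation}\label{eq:hall}
 |X_{t+1}\setminus X_t|\geq s(X_t).
\end{equation}
Each new server adds $k-1$ to the surplus, so $s(X_{t+1})\geq k\,s(X_t)$.
Hence $s(X_t)\geq k^td_k$ for $0\leq t\leq r$.

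For $k\geq2$, this gives $d_{k-1}\geq s(X_r)\geq k^rd_k$. For $k=1$,
summing~\eqref{eq:hall} over $t$ gives
$m\geq|X_r\setminus X_0|\geq rd_1$.
\end{proof}

Now suppose that all loads are at most $K$, where $K\geq2$. Every integer
$a\geq2$ satisfies
\[
 a=2+\sum_{k=2}^{a-1}1,\qquad
 \frac a{a-1}=2-\sum_{k=2}^{a-1}\frac1{k(k-1)}.
\]
Set $a=a_v$, multiply each identity by $a_v-1$, and sum over the servers
of load at least two. The left sides become $2(C(M)-n)$ and $n-m$. On the
right, the index $k$ occurs for exactly the servers with $a_v>k$. By
Lemma~\ref{lem:growth},
\begin{align}
 2(C(M)-n)&=2d_1+\sum_{k=2}^{K-1}d_k
   \;\leq\;(2+E_{r,K})\,d_1,\label{eq:cost}\\
 n&=m+2d_1-\sum_{k=2}^{K-1}\frac{d_k}{k(k-1)}
   \;\geq\;Z_{r,K}\,d_1.\label{eq:size}
\end{align}
Substituting $d_1\leq n/Z_{r,K}$ into~\eqref{eq:cost} proves the upper
bound in~\eqref{eq:finite}.

\section{Finite trees attaining the bound}

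We describe the trees of~\cite{gw} by growing them from the root. Given
$r\geq1$ and $K\geq2$, put
\[
 \ell_i=K-\lceil i/r\rceil\qquad(0\leq i\leq r(K-1)+1).
\]
This sequence starts with $K$, takes each of the values $K-1,\dots,1$
exactly $r$ times, and ends with $0$. Layer $0$ consists of one server,
the root. For $i=0,\dots,r(K-1)$ in turn, attach $\ell_i$ new clients to
each server of layer $i$ and assign them to it. Join each of these
clients, except for one client of the root, to a new server of its own.
The new servers form layer $i+1$.

Every vertex after the root is added as a leaf, so the graph is a finite
tree. Clients have degree at most two, the root has degree $K$, and a
server in layer $i\geq1$ has degree $\ell_i+1\leq K$. Pairing the
exceptional client with the root, and every other client with its new
server, gives a perfect matching $B$. Each arc of the move graph leads
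from a layer to the next one, and $\ell_i$ falls by at most one in $r$
steps. Thus~\eqref{eq:stable} holds.

Now follow the proof of Lemma~\ref{lem:growth} on this tree, for
$1\leq k<K$. The set $X_0$ is an initial segment of the layers, and each
step adds the next layer. Exactly $r$ layers have load $k$, so $X_r$
contains every server of load $k$. Moreover, $B$ maps the clients
assigned to $X_t$ bijectively onto $X_{t+1}$, so~\eqref{eq:hall} is an
equality. Every estimate in that proof is therefore exact:
\begin{equation}\label{eq:tight}
 m=rd_1,\qquad d_k=d_1/(k!)^r\quad(1\leq k<K).
\end{equation}
Hence~\eqref{eq:cost} and~\eqref{eq:size} are equalities, and the tree
attains~\eqref{eq:finite}.

As an illustration, for $r=K=3$ the layers have sizes
$1,2,4,8,16,16,16,16$ and loads $3,2,2,2,1,1,1,0$. Here $d_2=2$, $d_1=16$
and $m=48$, which gives $n=79$ and $C(M)=96$, in agreement
with~\cite{gw}.

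\section{Unrestricted loads and other costs}

When $K\geq2$ increases by one, both $E_{r,K}$ and $T_{r,K}$ gain a
positive term, and both series are dominated by $\sum_k1/k!$. The value
in~\eqref{eq:finite} therefore increases strictly to $\beta_r$. The trees
realize each of these values, so $\gap_r\geq\beta_r$. On the other hand,
an $r$-non-swappable assignment of a finite matchable instance obeys some
cap $K\geq2$, so its ratio is at most $\gap_{r,K}<\beta_r$. This
proves~\eqref{eq:infinite} and non-attainment, and finishes the proof of
Theorem~\ref{thm:main}.\qed

\medskip
Once~\eqref{eq:stable} is given, the cost function enters the argument
only through~\eqref{eq:cost}. It can therefore be exchanged.

\begin{corollary}[Convex costs]
Let $f$ be a convex function on the nonnegative integers with $f(0)=0$
and $f(1)=1$. Put $h(1)=0$ and $h(a)=(f(a)-a)/(a-1)$ for $a\geq2$. Let
$r\geq1$ and $K\geq2$. Among assignments of matchable instances that
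satisfy~\eqref{eq:stable} and have loads at most $K$, the largest ratio
of $\sum_vf(a_v)$ to its optimum is
\[
 1+\frac1{Z_{r,K}}\sum_{k=1}^{K-1}\frac{h(k+1)-h(k)}{(k!)^r},
\]
and the tree above attains it.
\end{corollary}
\begin{proof}
Convexity gives $f(a)\geq a$, so the optimum is $n$ and $h(2)\geq0$. For
$a\geq2$, the number $h(a)+1$ is the slope of $f$ between $1$ and $a$.
Thus $h$ is nondecreasing, and all coefficients on the right of
\[
 \sum_vf(a_v)-n=\sum_{v:\,a_v\geq2}(a_v-1)h(a_v)
 =\sum_{k=1}^{K-1}\bigl(h(k+1)-h(k)\bigr)d_k
\]
are nonnegative. Lemma~\ref{lem:growth} and~\eqref{eq:size} give the
bound, and~\eqref{eq:tight} gives equality on the tree.
\end{proof}

\section{Concluding remarks}

The proof gives each part of the formula a meaning. Per waiting client,
an $r$-non-swappable assignment of a matchable instance with loads at
most $K$ has total delay at most $1+E_{r,K}/2$ and has at least $Z_{r,K}$
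clients. One tree reaches both extremes, so the gap is one plus their
quotient.

Matchability supplies both inequality~\eqref{eq:hall} and the value $n$
of the optimum. We do not treat instances in which every assignment has
a shared server, a case that~\cite{gw} also leaves open.

\begin{thebibliography}{9}

\bibitem{harvey}
N.~J.~A. Harvey, R.~E. Ladner, L.~Lov\'asz, and T.~Tamir.
\emph{Semi-matchings for bipartite graphs and load balancing}.
Journal of Algorithms 59(1):53--78, 2006.

\bibitem{gw}
M.~Gałązka and H.~Wdowicka.
\emph{Exact Locality Gaps for Matchable Semi-Matchings}.
arXiv:2610.01648, 2026.

\bibitem{czygrinow}
A.~Czygrinow, M.~Hanćkowiak, E.~Szymańska, and W.~Wawrzyniak.
\emph{On the distributed complexity of the semi-matching problem}.
Journal of Computer and System Sciences 82(8):1251--1267, 2016.

\bibitem{hk}
J.~E. Hopcroft and R.~M. Karp.
\emph{An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs}.
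SIAM Journal on Computing 2(4):225--231, 1973.

\bibitem{abl}
S.~Assadi, A.~Bernstein, and Z.~Langley.
\emph{Improved Bounds for Distributed Load Balancing}.
DISC 2020. Full version: arXiv:2008.04148.

\bibitem{cv}
A.~Czumaj and B.~V\"ocking.
\emph{Tight bounds for worst-case equilibria}.
ACM Transactions on Algorithms 3(1), Article 4, 2007.

\bibitem{gairing}
M.~Gairing, T.~L\"ucking, M.~Mavronicolas, and B.~Monien.
\emph{The price of anarchy for restricted parallel links}.
Parallel Processing Letters 16(1):117--131, 2006.

\end{thebibliography}
\end{document}
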